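\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Covering Code Bound for the Dimension of
Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each coalition of $n$ players either wins or loses, and
that a winning coalition still wins when it is enlarged. The dimension
of such a simple game is the least number of weighted games whose
intersection it is. Olsen proved that the dimension is at most $|C|$
if every maximal losing coalition lies within Hamming distance $1$ of
a member of the collection $C$. His proof distinguishes three kinds of
subgame and designs weights for each kind. We prove the full theorem
in a few lines and without these cases: for each member of $C$, we add
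up the Taylor--Zwicker inequalities of the coalitions that it covers.
A weighted sum of two such inequalities also gives Olsen's second
upper bound.
\end{abstract}

\section{Introduction}

Imagine a committee that needs a rule for deciding which groups of its
members can pass a proposal. A convenient rule gives every member a
weight and accepts a group when its total weight reaches a quota. This
is a \emph{weighted game}. A general monotone rule, known as a
\emph{simple game}, may require a group to pass several tests of this
kind. The least possible number of tests is the \emph{dimension} of
the game.

Taylor and Zwicker~\cite{TaZw99} showed that one test for each maximal
losing coalition is enough. Olsen~\cite{Olsen} showed that maximal
losing coalitions in a common Hamming ball of radius $1$ can share a
test. Hence the dimension is at most the number of such balls needed
to cover them all.

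In this paper we give a simpler proof of Olsen's theorem. The shared
test does not have to be designed, because the \emph{sum} of the
individual tests already works. If a ball contains $m\geq 1$ maximal
losing coalitions, then each of them scores $m-1$ in the sum, while
every winning coalition scores at least $m$.

\section{Related Work}

The closest work is Olsen's paper~\cite{Olsen}, which contains the
only earlier proof of the theorem that we know. The statement and the
idea of grouping the maximal losing coalitions around codewords are
his. He first shows that a game is the intersection of the subgames
defined by the groups. He then observes that a group lies below its
codeword, consists of the codeword, or lies above it. For each of the
three cases he chooses weights and a quota that match the winning
coalitions of the subgame. Our proof uses one formula for all groups,
and it neither classifies the groups nor works out their subgames.

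The inequalities that we add are those of Taylor and
Zwicker~\cite{TaZw99}. Adding constraints is an old device in integer
programming, where it goes by the names of surrogate
constraints~\cite{Glover} and aggregation~\cite{ChHa77}. A textbook
instance replaces the constraints $u_1\leq v,\dots,u_m\leq v$ on
binary variables by $u_1+\dots+u_m\leq mv$. Our contribution is the
observation that this device proves Olsen's bounds directly.

The number of linear inequalities needed to describe a set of binary
vectors was studied by Jeroslow~\cite{Jer75}. Some simple games with
$n$ players have dimension at least
$\frac1n\binom{n}{\lfloor n/2\rfloor}$. This was shown by Zuev and
Trishin~\cite{ZuTr83} in the language of monotone Boolean functions,
and by Olsen, Kurz and Molinero~\cite{OKM} in the language of games.
Work on the Council of the European Union~\cite{KoWe21,LMS26} treats
the dimension as a covering problem, in which each weighted game must
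accept all winning coalitions and reject a group of losing ones. These
are also the two properties that we check.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:first}
runs the construction on an example. Section~\ref{sec:details} states
and proves the main theorem, and that proof needs only the
definitions. Section~\ref{sec:second} treats Olsen's second bound, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Simple Games}

The players form the set $N=\{1,\dots,n\}$, and a \emph{coalition} is
a subset of $N$.

\begin{definition}
A \emph{simple game} $\Gamma$ declares each coalition to be winning or
losing, in such a way that $\emptyset$ loses, $N$ wins, and supersets
of winning coalitions win.
\end{definition}

We write $L^M$ for the collection of losing coalitions that are
maximal under inclusion. A coalition loses exactly when it is
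contained in a member of $L^M$, and no member of $L^M$ is contained in
another.

\begin{definition}
A simple game is \emph{weighted} if there are weights
$w_1,\dots,w_n\geq0$ and a quota $q>0$ such that the winning
coalitions are those $S$ with $\sum_{i\in S}w_i\geq q$. It is then
written $[q;w_1,\dots,w_n]$.
\end{definition}

\begin{definition}
A coalition wins in an \emph{intersection} of games on $N$ when it
wins in each of them. The \emph{dimension} of a simple game is the
least number of weighted games of which it is the intersection. The
largest dimension of a simple game with $n$ players is denoted by
$d_n$.
\end{definition}

\begin{example}
\label{ex:game}
Let $n=5$ and
\[
L^M=\{\{1,2\},\{1,3\},\{2,3\},\{1,4,5\},\{2,4,5\}\}.
\]
The players can be split into the losing coalitions $\{1,3\}$ and
$\{2,4,5\}$, and also into the winning coalitions $\{3,4\}$ and
$\{1,2,5\}$. In a weighted game their total weight would be both less
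than $2q$ and at least $2q$. So the dimension is at least $2$.
\end{example}

\subsection{Covering Codes}

The \emph{Hamming distance} is the metric
$d(x,y)=|x\setminus y|+|y\setminus x|$ on coalitions. We say that $c$
\emph{covers} $x$ if $d(x,c)\leq1$. A collection $C\subseteq2^N$ is a
\emph{covering code} of radius $1$ if every coalition is covered by a
member of $C$. Let $K_n$ be the least size of such a code.

\begin{example}
\label{ex:hamming}
We recall the standard padded Hamming code~\cite{Cohen97}. Put
$r=\lfloor\log_2(n+1)\rfloor$ and label the players by vectors of
$\mathbb{F}_2^r$, using every nonzero vector at least once. Let $C$
consist of the $2^{n-r}$ coalitions whose labels sum to zero. A
coalition whose labels sum to $s\neq0$ becomes a member of $C$ when we
add or remove a player labelled $s$. Thus
$K_n\leq2^{n-r}<2^{n+1}/(n+1)$.
\end{example}

\section{The First Upper Bound}
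\label{sec:first}

A coalition $S$ wins if and only if
\begin{equation}
\label{eq:tz}
|S\setminus x|\geq1\qquad\text{for all }x\in L^M .
\end{equation}
Each of these inequalities is a weighted game, with weight $1$ outside
$x$ and weight $0$ inside $x$. This is the representation of Taylor
and Zwicker. We shorten it by adding up the inequalities of the
coalitions covered by each codeword. Here are the steps, illustrated
on Example~\ref{ex:game}.

\subsection{Input}

We are given $L^M$ and a collection $C\subseteq2^N$ such that each
member of $L^M$ is covered by some member of $C$. In the example we
take
\[
C=\{\{1,2,3\},\{4,5\}\}.
\]

\subsection{Step 1}

For each $c\in C$, let $L_c$ consist of all members of $L^M$ that $c$
covers. These groups may overlap, and empty groups are discarded. In
the example,
\[
L_{\{1,2,3\}}=\{\{1,2\},\{1,3\},\{2,3\}\},\qquad
L_{\{4,5\}}=\{\{1,4,5\},\{2,4,5\}\}.
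\]

\subsection{Step 2}

Add the inequalities~\eqref{eq:tz} over $x\in L_c$ to obtain a
weighted game $\Gamma_c$. Its quota is $|L_c|$, and the weight of a
player is the number of members of $L_c$ that omit the player.

\subsection{Output}

Return the intersection of the games $\Gamma_c$. In the example,
\[
\Gamma=[3;1,1,1,3,3]\cap[2;1,1,2,0,0].
\]

\section{Technical Details for the First Upper Bound}
\label{sec:details}

\begin{theorem}[Olsen~\cite{Olsen}]
\label{thm:main}
Let $\Gamma$ be a simple game, and let $C\subseteq2^N$ be such that
every $x\in L^M$ satisfies $d(x,c)\leq1$ for some $c\in C$. Then
$\Gamma$ has dimension at most $|C|$.
\end{theorem}

\begin{proof}
Put $L_c=\{x\in L^M: d(x,c)\leq1\}$. For each $c\in C$ with
$L_c\neq\emptyset$, let $S$ win in $\Gamma_c$ if and only if
\begin{equation}
\label{eq:sum}
\sum_{x\in L_c}|S\setminus x|\;\geq\;|L_c| .
\end{equation}
The left side is the total weight of $S$ when player $i$ has weight
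$|\{x\in L_c: i\notin x\}|$.

If $S$ wins in $\Gamma$, then $S$ is contained in no losing coalition.
So every term of the sum is at least $1$, and $S$ wins in every
$\Gamma_c$. This applies to $S=N$, and the quotas are positive, so the
$\Gamma_c$ are indeed weighted simple games.

If $S$ loses in $\Gamma$, then $S\subseteq y$ for some $c\in C$ and
$y\in L_c$. For this $c$, the term with $x=y$ is $0$. Every other
$x\in L_c$ has $d(x,y)\leq2$ by the triangle inequality and
$|x\setminus y|\geq1$ by the maximality of $x$, so
\[
|S\setminus x|\;\leq\;|y\setminus x|\;=\;d(x,y)-|x\setminus y|\;\leq\;1 .
\]
The sum is therefore at most $|L_c|-1$, and $S$ loses in $\Gamma_c$.
Hence $\Gamma$ is the intersection of the games $\Gamma_c$.
\end{proof}

Any covering code of radius $1$ can serve as $C$, whatever the game.
This gives Olsen's bound $d_n\leq K_n$, which we combine with
Example~\ref{ex:hamming}.

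\begin{corollary}
For every $n\geq1$,
\[
d_n\;\leq\;K_n\;\leq\;2^{\,n-\lfloor\log_2(n+1)\rfloor}
\;<\;\frac{2^{n+1}}{n+1}.
\]
\end{corollary}

It is worth seeing what became of the three cases in~\cite{Olsen}.
For a group that lies below its codeword or consists of the codeword,
\eqref{eq:sum} gives exactly Olsen's weights. For a group of $m$
coalitions above the codeword, he uses the quota $2$ and the weights
$0$, $1$, $2$. In their place \eqref{eq:sum} has the quota $m$ and the
weights $0$, $m-1$, $m$. With this change, his three constructions
become a single one.

\section{The Second Upper Bound}
\label{sec:second}

Olsen~\cite{Olsen} also bounded the dimension by
$\frac12(|L^M|+|C|)$ for some $C\subseteq L^M$ whose distinct members
are at distance at least $4$. He pairs off coalitions at distance $2$
or $3$ and treats the two distances separately. We keep his pairing
argument and handle every pair by one weighted sum. This yields a
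slightly stronger condition on $C$.

\begin{theorem}
\label{thm:second}
Every simple game $\Gamma$ has dimension at most
$\frac12(|L^M|+|C|)$ for some $C\subseteq L^M$ such that
$|y\setminus x|\geq2$ for all distinct $x,y\in C$. In particular,
distinct members of $C$ are at distance at least $4$.
\end{theorem}

\begin{proof}
Starting from $L^M$, keep removing two coalitions $x,y$ with
$|y\setminus x|=1$ until no such pair is left. Let $C$ be what
remains. No member of $L^M$ contains another, so $C$ has the stated
property.

For each removed pair, put $a=|x\setminus y|$ and take the weighted
game given by
\[
a\,|S\setminus x|+|S\setminus y|\;\geq\;a+1 .
\]
Every winning coalition of $\Gamma$ satisfies this inequality
by~\eqref{eq:tz}. The left side equals $a$ both at $S=x$ and at $S=y$,
so all subsets of $x$ and all subsets of $y$ violate it. For each
$z\in C$, take the weighted game $|S\setminus z|\geq1$, which rejects
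exactly the subsets of $z$. The intersection of all these games is
$\Gamma$, and there are $\frac12(|L^M|-|C|)+|C|$ of them.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both of Olsen's upper bounds follow by adding inequalities of the
Taylor--Zwicker representation. For the covering code bound, the sum
works because of one fact: a maximal losing coalition has only one
player outside any other maximal losing coalition in the same ball of
radius $1$.

We have simplified the proof of $d_n\leq K_n$ but have not improved
that bound, which exceeds the lower bound of~\cite{ZuTr83,OKM} by a
factor of order $\sqrt n$. The proof of Theorem~\ref{thm:second} shows
that unequal multipliers can merge some coalitions that share no ball
of radius $1$. It would be interesting to know whether such sums can
reduce this factor.

\end{document}
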